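# Meaningful Alignments in Blurred Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alignment detector of Desolneux, Moisan and Morel assumes that gradient directions are independent, which is false once the image is blurred. We prove a Hoeffding bound for the number of aligned points in any centered Gaussian noise in which each direction is uniform. The number of points is replaced by an effective number, given by a determinant. For a given bound on the covariance, the loss per point tends to zero with the angular precision $p$, whatever the size and shape of the tested set. We then find sharp conditions under which the unmodified detector gives false alarms in large, unquantized images of white noise blurred by a radial Schwartz kernel. For a Gaussian kernel of standard deviation $\sigma\ge1$, there are two thresholds as $p\to0$. Local false alignments appear at $\sigma\sim\frac{8\sqrt2}{3\pi}\sqrt{\ln(1/p)}$. False alignments crossing the whole image appear at $\sigma\sim\sqrt6/(2\pi p\ln(1/p))$.

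**Keywords:** alignment, Helmholtz principle, blur, Gaussian field, large deviations

## 1. Introduction

Desolneux, Moisan and Morel (2000) detect a segment by counting its points whose level line has the direction of the segment, up to a precision $p$. The count is compared with a binomial law, so the guarantee of the method rests on the independence of the directions. For this reason they sample every second pixel and forbid any smoothing.

But every camera blurs, and later detectors such as LSD (Grompone von Gioi et al., 2010) count all the pixels of a rectangle. The original paper examines the difficulty by an experiment. White noise is convolved with Gaussian kernels of standard deviation 4 and 16, and nothing is detected. Its authors infer that the method tolerates large violations of independence, because the alignments due to blur are only local. Our purpose is to find out when this is true, and what should replace the binomial law.

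Two kinds of answers are available.

- One can change the model. Myaskouvskey et al. (2013) incorporate empirical correlations, and Liu et al. (2020) model the orientations by a Markov chain. Exact computations in coloured or non-stationary Gaussian noise exist for measurements of contrast (Grosjean and Moisan, 2009; Abraham et al., 2007). These works do not bound the actual law of the number of aligned points.
- One can divide the number of points by a constant, as in the medical imaging practice discussed by Desolneux et al. The Gaussian Hölder inequality (Chen et al., 2015) justifies dividing by the norm $M$ of the covariance matrix. This is the best general bound known to us. For a Gaussian blur, $M$ is of order $\sigma$.

The second answer ignores that alignment is a thin event. Take two gradients with correlation $0.99$. Division by $M$ counts them as one point. Yet the probability that both are aligned is of order $p^2$ as $p\to0$, so at fine precision they count as two. What matters is the number of dimensions in which the noise exceeds $p$.

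We prove three theorems.

1. In any centered Gaussian noise with uniform directions, Hoeffding's bound holds with $l$ points replaced by $(D-\text{error})\,l$. Here $D$ is a normalized log-determinant, and the error is $O\big(\sqrt{\ln(2M)/\ln(1/p)}\big)$ (Theorem 1). No stationarity or decay of correlations is required.
2. For white noise blurred by a radial Schwartz kernel, and for every $p\le1/4$, two exponents $\eta$ and $\tau$ govern large images. False alarms are absent if $\eta>1/2$ and abundant if $\eta<1/2$. Those which cross the image are absent if $\tau<2$ and present if $\tau>2$ (Theorem 2).
3. For each such blur, Theorem 1 is sharp as $p\to0$, and $\eta$ is asymptotically a spectral integral (Theorem 3).

For a Gaussian blur and small $p$, there is therefore a wide range of $\sigma$ in which false alignments are only local, but in that range they are detected. Beyond it they become global. This is the case for $\sigma=16$ and $p=1/16$ in a large enough image.

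Several ideas come from elsewhere. Determinants are classical in small deviation estimates (Aurzada and Lifshits, 2017). The limit in Corollary 2 is the information dimension rate of Geiger and Koch (2019). The counting in Lemma 2 follows the method of Kleitman and Winston (1982). The reduction from $N^4$ to about $N^2$ segments is due, in white noise, to Arias-Castro et al. (2005).

Section 2 defines the model, and Sections 3, 4 and 5 prove the three theorems. The classical results A.1–A.5 that we use are stated in the Appendix.

## 2. Definition of the Model

### 2.1. Meaningful Segments

Throughout, $0<p\le1/4$, $L=\ln(1/p)$ and $a=\tan(\pi p)$, so that $\pi p\le a\le4p$. We set
$$P(k,l)=\sum_{j\ge k}\binom lj p^j(1-p)^{l-j},\qquad H(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}.$$

A segment with origin $x$ and unit direction $e$ has $l$ samples $x+2je$, $0\le j<l$. A sample is *aligned* if its gradient, rotated by $\pi/2$, makes an angle at most $\pi p$ with $e$.

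In an $N\times N$ image, one tests the segment from $x$ to $y$ for each pair of distinct pixels, with $l=\lfloor|y-x|/2\rfloor+1$. If $k$ samples are aligned, the number of false alarms is $NF=N^4P(k,l)$. The segment is *$\varepsilon$-meaningful* if $NF\le\varepsilon$.

### 2.2. Gaussian Directions

**Definition 1 (Gaussian test).** A Gaussian test is a jointly Gaussian family of vectors $G_i=(T_i,V_i)$, $1\le i\le l$, each of law $\mathcal N(0,I_2)$. We put
$$X_i=\mathbf 1\{|T_i|\le aV_i\},\qquad S=X_1+\dots+X_l.$$
We denote by $M\ge1$ an upper bound for the operator norm of the covariance of the whole family, and by $\Gamma$ the covariance matrix of $(T_i)$.

Any centered, jointly Gaussian gradients with uniform directions take this form, whatever the direction prescribed at each point. It suffices to rescale and rotate each vector. We have $\mathbb EX_i=p$.

**Definition 2 (Effective number of points).** For $A\subset\{1,\dots,l\}$, let $\Gamma_A$ be the corresponding principal submatrix, and let
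$$d(A)=\frac{\ln\det(I+p^{-2}\Gamma_A)}{\ln(1+p^{-2})},\qquad D=\min_{A\ne\emptyset}\frac{d(A)}{|A|}.$$

Hadamard's inequality gives $D\le1$, with equality for independent points.

### 2.3. Blurred Noise

A *blurred noise* is the convolution $u$ of Gaussian white noise on $\mathbb R^2$ with a nonzero radial Schwartz function $K$. Let $G(x)$ be $\nabla u(x)$, rescaled to have covariance $I_2$. The matrix $\Lambda(x)=\mathbb E\,G(0)G(x)^{\mathsf T}$ and its derivatives decay faster than any power of $|x|$.

Each segment gives a Gaussian test, where $T_j$ is the component of $G$ along the segment and $V_j$ is the normal component. The law of the count $S_l$ depends only on $l$. Reflection in the line fixes $T$ and changes the sign of $V$, so these two stationary sequences are independent. With $\rho_T$ and $\rho_V$ denoting their correlations, we take $M=\max(\sum_j|\rho_T(j)|,\sum_j|\rho_V(j)|)$.

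## 3. Number of False Alarms without Independence

### 3.1. The Inequality

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every Gaussian test and every integer $k$ with $pl\le k\le l$,*
$$\mathbb P[S\ge k]\le\exp\big(-(D-C_0\delta)\,l\,H(k/l)\big),\qquad \delta=\sqrt{\frac{\ln(2M)}{\ln(1/p)}}.\tag{1}$$

This gives a corrected number of false alarms. Suppose that $n$ Gaussian tests all satisfy $D-C_0\delta\ge D_0>0$. Accept a test when $k\ge pl$ and $n\,e^{-D_0lH(k/l)}\le\varepsilon$. Then the expected number of accepted tests is at most $\varepsilon$.

In this section $C$ denotes absolute constants, and $r=k/l>p$, the case $r=p$ being trivial.

The proof uses one construction twice. For $0<\kappa\le1$, call an ordered set of indices *$\kappa$-free* if each $T_i$ has conditional variance at least $\kappa$ given those $T_j$ which precede it in the set. Scan an ordered set $A$, and keep an index whenever the kept list remains $\kappa$-free. We call the result the *$\kappa$-skeleton* of $A$. Every $T_i$ with $i\in A$ is at squared $L^2$ distance less than $\kappa$ from the span of the skeleton.

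### 3.2. Dense Alignments

**Lemma 1.** *For every set $A$,*
$$\mathbb P[X_i=1\text{ for all }i\in A]\le(8\sqrt M)^{|A|}\det(I+p^{-2}\Gamma_A)^{-1/2}.$$

*Proof.* Restrict $T$ and $V$ to $A$. On the event, $|T|^2\le16p^2|V|^2$. Its probability is thus at most
$$\mathbb E\exp\Big(-\frac{|T|^2}{64Mp^2}+\frac{|V|^2}{4M}\Big)=\det\Big(I+\frac{\Gamma_A}{32Mp^2}\Big)^{-1/2}\,\mathbb E'e^{|V|^2/4M},$$
where $\mathbb E'$ refers to the law tilted by $e^{-|T|^2/(64Mp^2)}$. That law is centered Gaussian with a smaller covariance, so the last factor is at most $2^{|A|/2}$. The determinant is at least $(32M)^{-|A|}\det(I+p^{-2}\Gamma_A)$. ∎

**Lemma 2.** $\ \mathbb P[S\ge k]\le(2M)^{9k}(p/r)^{Dk}$.

*Proof.* We sum, over the sets $A$ of $k$ indices, the probability that all points of $A$ are aligned. Let $B$ be the $\frac12$-skeleton of $A$ in the natural order, and let $m=|B|$. Then $\det\Gamma_B\ge2^{-m}$. Applied to $B$ and to $A$, Lemma 1 bounds the probability by
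$$(12\sqrt M)^k\,p^{\max(m,Dk)}.$$

Let $\Pi$ be the orthogonal projection of $L^2$ onto the span of $(T_i)_{i\in B}$. Every unit vector $Y$ of $L^2$ satisfies $\sum_{i\le l}\langle T_i,Y\rangle^2\le M$. Hence $\sum_{i\le l}\|\Pi T_i\|^2\le Mm$. Since $\|\Pi T_i\|^2\ge1/2$ on $A$, the set $A$ lies in a set of at most $2Mk$ indices determined by $B$.

So each $B$ comes from at most $(2eM)^k$ sets $A$. The number of sets $B$ of size $m$ is at most $(el/m)^m\le e^kr^{-m}$. Because $p<r\le1$,
$$r^{-m}p^{\max(m,Dk)}\le(p/r)^{\max(m,Dk)}\le(p/r)^{Dk}.$$
There are at most $2^k$ values of $m$, and $48e^2M^{3/2}\le(2M)^9$. ∎

### 3.3. Sparse Alignments

Lemma 2 says nothing when $r$ is close to $p$, which is the situation of long segments. Put
$$R=p^{-\delta}=(2M)^{1/\delta},\qquad \kappa=p^2R^{16}.$$
By enlarging $C_0$, we may assume that $D>9\delta$ and that $\delta$ is below a small absolute constant. Then $\kappa\le1$ and $p\le R^{-2}$. Moreover $CM/\delta\le R$ for each constant $C$ below, because $R\ge2^{1/\delta}M$.

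**Lemma 3.** *There is a random $\kappa$-free ordered set which contains each index with probability exactly $D-9\delta$.*

*Proof.* Suppose that the $\kappa$-skeleton of an ordered set $A$ has $m$ elements. Projection onto its span gives $\Gamma_A=\Gamma'+\Gamma''$, with both terms positive semidefinite. Here $\Gamma'$ has rank at most $m$ and norm at most $M$, and the diagonal entries of $\Gamma''$ are less than $\kappa$. The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices. With Hadamard's inequality, this gives
$$D|A|\ln(1+p^{-2})\le m\ln(1+Mp^{-2})+|A|\ln(1+R^{16}).$$
It follows that $m\ge(D-9\delta)|A|$.

Given weights $w_i\ge0$, order all indices by decreasing weight. The bound just proved applies to every initial interval of this order. By Abel summation, the skeleton has weight at least $(D-9\delta)\sum w_i$. The minimax theorem now provides a random $\kappa$-free set containing each index with probability at least $D-9\delta$. Subsets of $\kappa$-free sets are $\kappa$-free, so random deletion gives equality. ∎

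The variables $V_j$ may reveal too much about $T_i$. We hide them slightly by setting $U_i=V_i+R^{-4}\zeta_i$, where the $\zeta_i$ are new independent standard Gaussian variables. Let $\beta=(1-\delta)(D-9\delta)$.

**Lemma 4.** *Let $h$ be measurable, with $0\le h(u)\le4p(1+|u|)$. Let $Y_i=\mathbf 1\{|T_i|\le h(U_i)\}$ and $\tilde p=\mathbb EY_i$. For $0\le z\le R$,*
$$\ln\mathbb E\,(1+z)^{\beta\sum_iY_i}\le\beta l\,(\tilde pz+R^{-2}pz^2).$$

*Proof.* By Lemma 3 and Hölder's inequality, it is enough to prove, for each $\kappa$-free set $A$, that
$$\ln\mathbb E\,(1+z)^{(1-\delta)\sum_AY_i}\le(1-\delta)|A|\,(\tilde pz+R^{-2}pz^2).\tag{2}$$

For $i\in A$, condition on the whole vector $U$ and on the $T_j$ which precede $i$ in $A$. Let $\mathcal N(\mu_i,v_i)$ be the conditional law of $T_i$, and let $g_i$ be the conditional mean of $Y_i$.

We first bound $v_i$. Subtract from $T_i$ a linear combination of its predecessors and a term $\langle c,U\rangle$. The variance of the result is at least
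$$(\sqrt\kappa-\sqrt M|c|)_+^2+R^{-8}|c|^2\ge\frac{\kappa R^{-8}}{M+R^{-8}}.$$
Hence $v_i\ge p^2R^6$.

Successive conditioning gives $\mathbb E\prod_A(1+z)^{Y_i}e^{-zg_i}\le1$. By Hölder's inequality, the left side of (2) is therefore at most
$$\delta\ln\mathbb E\,e^{s\sum_Ag_i},\qquad s=(1-\delta)z/\delta.\tag{3}$$

With new independent standard Gaussian variables $\xi_i,\xi_i'$, put
$$\mu_i'=\mu_i+\sqrt{v_i/2}\,\xi_i,\qquad g_i'=\mathbb P\big[\,|\mu_i'+\sqrt{v_i/2}\,\xi_i'|\le h(U_i)\ \big|\ \mu_i',U_i\big].$$
Then $g_i$ is the average of $g_i'$ over $\xi_i$.

The variables $\mu_i'$ and $U_i$ are uncorrelated, and each has variance at least $1/2$. The innovations $T_i-\mu_i$ are orthogonal, with variance at most 1. So the family $(\mu_i',U_i)_{i\in A}$ has covariance norm at most $(\sqrt M+2)^2\le9M$. Jensen's inequality and A.1, with $Q=18M$, give
$$\mathbb E\,e^{s\sum_Ag_i}\le\prod_A\big(\mathbb E\,e^{Qsg_i'}\big)^{1/Q}.$$

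Now $\mathbb Eg_i'=\tilde p$ and $\mathbb E[g_i'\mid U_i]\le h(U_i)$. Also
$$g_i'\le2h(U_i)/\sqrt{v_i}\le8R^{-3}(1+|U_i|),$$
so that $Qsg_i'\le1+|U_i|$. Thus $\mathbb E[(g_i')^2e^{Qsg_i'}]\le CpR^{-3}$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$, we get
$$Q^{-1}\ln\mathbb E\,e^{Qsg_i'}\le s\tilde p+CMs^2pR^{-3}.$$
Inserting this in (3) proves (2). ∎

### 3.4. Proof of Theorem 1

Write $r=p(1+z)$.

*Case $z>R$.* Here $9\ln(2M)\le9\delta\ln(r/p)$. Since $lH(r)\le k\ln(r/p)$, Lemma 2 gives (1).

For $z\le R$, let $\varphi=(1+z)\ln(1+z)-z$. The inequality $\varphi\ge z^2/(2+z)$ gives $z^2\le3R\varphi$. Hence
$$H(r)\le p\varphi+2p^2z^2\le(1+\delta)p\varphi.$$
It therefore suffices to show that $-\ln\mathbb P[S\ge k]\ge(1-C\delta)\beta lp\varphi$. Put $\lambda=\beta\ln(1+z)$.

*Case $1/R\le z\le R$.* Take $h(u)=a(u+R^{-2})_+$, so that $\tilde p\le p(1+8R^{-2})$. If $X_i=1$ and $\zeta_i\ge-R^2$, then $Y_i=1$. Jensen's inequality in $\zeta$ gives
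$$\mathbb E\,e^{\lambda(1-R^{-4})S}\le\mathbb E\,e^{\lambda\sum Y_i}.$$
By Markov's inequality and Lemma 4,
$$-\ln\mathbb P[S\ge k]\ge\beta lp\,\big(\varphi-CR^{-2}(z+z^2)\big).$$
In this range we also have $z\le3R\varphi$, which concludes the case.

*Case $z<1/R$.* Take $h(u)=au_+/\sqrt{1+R^{-8}}$, so that $\tilde p=p$ exactly. The variable $X_i-Y_i$ is centered, and it is nonzero with probability at most $CpR^{-4}$. Applying A.1 to the vectors $(G_i,\zeta_i)$ gives
$$\ln\mathbb E\,e^{t\sum(X_i-Y_i)}\le CMR^{-4}lp\,t^2\qquad(|t|\le1/M).$$
We may take $t=(1-\delta)\lambda/\delta$. Hölder's inequality and Lemma 4 then yield
$$\ln\mathbb E\,e^{(1-\delta)\lambda S}\le(1-\delta)\beta lp\,(z+2R^{-2}z^2).$$
Thus $-\ln\mathbb P[S\ge k]\ge(1-\delta)\beta lp\,(\varphi-2R^{-2}z^2)$, as required. ∎

### 3.5. Digital Images

**Corollary 1.** *Let $u$ be Gaussian white noise on $\mathbb Z^2$, convolved with a nonzero finitely supported filter $F$ which is invariant under a quarter turn. Compute the gradient on $2\times2$ windows. For every direction $e$ and every set of $l$ pixels, the number $S$ of pixels aligned with $e$ satisfies*
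$$\mathbb P[S\ge k]\le\exp\big(-(1-C_F/\sqrt L)\,l\,H(k/l)\big)\qquad(pl\le k\le l),$$
*where $C_F$ depends only on $F$.*

*Proof.* The symmetry makes the covariance of each gradient scalar, and $M$ is bounded in terms of $F$. Up to a fixed factor,
$$T(x)=(e_1+e_2)\big(u(x+(1,1))-u(x)\big)+(e_1-e_2)\big(u(x+(1,0))-u(x+(0,1))\big).$$
One of the numbers $|e_1\pm e_2|$ is at least 1. With that sign, order the pixels lexicographically by $(x_1,\pm x_2)$. Each $T(x)$ then involves a noise value absent from all its predecessors, with a coefficient of modulus at least some $c_F>0$. So $\det\Gamma_A\ge c_F^{2|A|}$ for all $A$, and $D\ge1-O(1/L)$. Apply Theorem 1. ∎

The pixels may be adjacent, as they are in the rectangles of LSD. At fine precision, the exponent of the binomial law thus survives both overlapping windows and a fixed filter.

## 4. Thresholds

### 4.1. Two Exponents

We return to a blurred noise and to the unmodified detector. In this section $p$ and $K$ are fixed, and constants may depend on them.

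**Definition 3.** With $J(r)=\liminf_{l\to\infty}-\frac1l\ln\mathbb P[S_l\ge rl]$, let
$$\eta=\inf_{p<r\le1}\frac{J(r)}{H(r)},\qquad \tau=\frac1{p(1-p)}\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j).$$

By A.1 and Chernoff's bound, $\eta\ge1/M$. By A.1 and Hoeffding's lemma, the centered count $\bar S_l=S_l-pl$ satisfies
$$\ln\mathbb E\,e^{\lambda\bar S_l}\le Ml\lambda^2/8\qquad(\lambda\in\mathbb R).\tag{4}$$

Let $c_{m,n}$ be the coefficients of $X_0$ on the normalized Hermite polynomials in $(T_0,V_0)$. Then
$$\operatorname{Cov}(X_0,X_j)=\sum_{m+n\ge1}c_{m,n}^2\,\rho_T(j)^m\rho_V(j)^n.\tag{5}$$
We have $c_{m,n}=0$ for odd $m$. Polar coordinates give $c_{0,1}=\sin(\pi p)/\sqrt{2\pi}$ and $c_{2,0}=-\sin(2\pi p)/(2\sqrt2\,\pi)$. Each term of (5) is positive definite in $j$, and so has a nonnegative sum. The term $(2,0)$ shows that $\tau>0$.

**Theorem 2.** *For every blurred noise and every $p\le1/4$, the following hold in probability as $N\to\infty$.*

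1. *The smallest $NF$ of a tested segment is $N^{4-2/\eta+o(1)}$. If $\eta<1/2$, then for each fixed $\varepsilon>0$ there are at least $N^{2-4\eta-o(1)}$ disjoint $\varepsilon$-meaningful segments.*
2. *For each fixed $\theta\in(0,1)$, the smallest $NF$ among tested segments with $l\ge N^\theta$ is $N^{4-2\tau+o(1)}$. The same holds among the segments joining the left side of the image to its right side.*

### 4.2. One Segment

**Lemma 5.** *Divide a finite set of samples $x_i$ into blocks. Let $\omega_i$ be the sum of $\|\Lambda(x_i-x_j)\|$ over the $j$ outside the block of $i$. One can couple $X$ with a family $X'$ whose blocks are independent, each with the law of the same block of $X$, so that*
$$\mathbb P[X_i\ne X_i']\le C\sqrt{\omega_i}.$$

*Moreover, for each $B>0$ there is $b_0$ with the following property. If one segment is cut into consecutive blocks of $b$ samples, the last possibly shorter, and if $b_0\le b\le l$, then*
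$$\mathbb P[\,|S_l-S_l'|\ge xl\,]\le2e^{-Blx^2}\qquad(x\ge0).\tag{6}$$

*Proof.* Let $\Sigma$ be the covariance of the gradients, $\Sigma'$ its block diagonal part, and $\Delta=\operatorname{diag}(\omega_iI_2)$. By diagonal dominance, $-\Delta\preceq\Sigma-\Sigma'\preceq\Delta$.

Take $E\sim\mathcal N(0,2\Delta)$ independent of $G$. Take also independent vectors $G'\sim\mathcal N(0,\Sigma')$ and $E'\sim\mathcal N(0,2\Delta+\Sigma-\Sigma')$. The sums $G+E$ and $G'+E'$ have the same law, so we can couple the two pairs to make these sums equal. Let $\tilde X$ be the alignment indicators of the common sum, and $X'$ those of $G'$. All have mean $p$.

The pair $(G_i,E_i)$ is rotation invariant, and the angle between $G_i$ and $G_i+E_i$ is at most $\pi|E_i|/|G_i|$. Hence $\mathbb P[X_i\ne\tilde X_i]\le C\sqrt{\omega_i}$. The same holds for $X_i'$, which proves the first claim.

On one segment, A.1 applies to both $(G_i,E_i)$ and $(G_i',E_i')$ with $Q=\max(M,2)$. The decay of $\Lambda$ gives $\sum\sqrt{\omega_i}\le Cl/b$. With the Cauchy–Schwarz inequality, we obtain
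$$\ln\mathbb E\,e^{\lambda(S_l-S_l')}\le C\,\frac lb\,(\cosh(2Q\lambda)-1).$$
For $x\le1$, take $\lambda=\pm2Bx$ and use $\cosh(4QBx)-1\le x^2\cosh(4QB)$. This gives (6) for large $b$. For $x>1$ the event is empty. ∎

Define the *score* of a segment as $Z_l=lH(S_l/l)$ if $S_l\ge pl$, and $Z_l=0$ otherwise. By A.2,
$$-\ln P(S_l,l)=Z_l+O(\ln(2+Z_l)).\tag{7}$$

**Proposition 1.**

1. *If $r\downarrow p$ and $lH(r)\to\infty$, then $-\ln\mathbb P[S_l\ge rl]\sim lH(r)/\tau$. In particular, $\eta\le1/\tau$.*
2. *If $\eta'<\eta$, then $\sup_l\mathbb P[Z_l\ge t]\le e^{-\eta't}$ for all large $t$.*
3. *If $\eta'>\eta$, there are $r\in(p,1)$ and $b$ such that $\mathbb P[S_l\ge rl]\ge e^{-\eta'lH(r)}$ for all large multiples $l$ of $b$.*

*Proof.* (1) We have $H(r)\sim(r-p)^2/(2p(1-p))$. By A.3, the assertion holds for $S_l'$ with $\tau$ replaced by $\operatorname{Var}(S_b)/(bp(1-p))$, which tends to $\tau$ as $b\to\infty$. Apply (6) with $x=\alpha(r-p)$, where $\alpha\in(0,1)$ and $B$ is so large that the error is negligible. Then let $b\to\infty$ and $\alpha\to0$. Letting $l$ grow fast enough as $r\downarrow p$ gives $\eta\le1/\tau$.

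(2) Otherwise there is a sequence of pairs $(l,r)$ with $lH(r)\to\infty$ and $\mathbb P[S_l\ge rl]>e^{-\eta'lH(r)}$. We may assume that $r\to r_*$. If $r_*=p$, then (1) gives $\eta\le1/\tau\le\eta'$. If $r_*>p$, then $J(r')\le\eta'H(r_*)$ for all $r'\in(p,r_*)$, and again $\eta\le\eta'$.

(3) Choose $\eta''\in(\eta,\eta')$ and $p<r<r_0$ such that
$$J(r_0)<\eta''H(r_0)<\eta'H(r).$$
Choose $B$ with $B(r_0-r)^2>\eta'H(r)$. Then choose $b\ge b_0$ with $\mathbb P[S_b\ge r_0b]\ge e^{-\eta''bH(r_0)}$. For multiples $l$ of $b$, independence of the blocks and (6) give
$$\mathbb P[S_l\ge rl]\ge e^{-\eta''lH(r_0)}-2e^{-Bl(r_0-r)^2},$$
which proves the claim. ∎

### 4.3. Proof of Theorem 2

By (7), we must show that the largest scores are asymptotic to $(2/\eta)\ln N$ and $2\tau\ln N$ respectively. Recall that $2\tau\le2/\eta$.

*Short segments, upper bound.* There are $O(N^{2+2\theta})$ tested segments with $l<N^\theta$. By Proposition 1(2), their scores are at most $(2+2\theta+o(1))\ln N/\eta$ in probability. Here $\theta$ is arbitrarily small.

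*Short segments, lower bound.* Let $\gamma>0$ and $\eta'>\eta$ satisfy $\gamma\eta'<2$. Take $r$ and $b$ from Proposition 1(3). Let $l$ be the least multiple of $b$ with $lH(r)\ge\gamma\ln N$.

Place horizontal segments of $l$ samples on a grid of step $\lceil N^{\theta/2}\rceil$. There are of order $N^{2-\theta}$ of them. By Lemma 5, their counts coincide with independent copies with probability tending to 1. For small $\theta$, at least $N^{2-\gamma\eta'-2\theta}$ of them therefore have score at least $\gamma\ln N$, with probability tending to 1.

Taking $\gamma$ close to $2/\eta$ gives the lower bound on the largest score. Taking $\gamma$ slightly above 4 gives the number of meaningful segments.

*Long segments, upper bound.* Fix a small $\alpha$ with $1/\alpha$ an integer. For a power of two $n\ge N^\theta/2$, consider a tested segment with $n\le l<2n$, and put $m=\lceil\alpha n\rceil$. We modify the segment in two steps.

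First, round its angle to a multiple of $\alpha/n$. In the frame of the new direction, round its origin to $\alpha\mathbb Z^2$. Each sample $x_j$ moves to a point $x_j^*$ at distance $O(\alpha)$.

Second, add or remove $O(m)$ samples at the ends, so that the number of samples is a multiple of $m$ and the abscissa of the origin lies in $2m\mathbb Z+[0,2)$.

Over all $n$, this produces only $O(\alpha^{-5}N^2\ln N)$ segments. By Proposition 1(1), in probability they all satisfy
$$\bar S_l\le\sqrt{2p(1-p)\,l\,(2\tau+o(1))\ln N}.\tag{8}$$

It remains to bound the change in the centered count. In the first step, each difference $X_j-X_j^*$ is centered. It is nonzero with probability at most $\alpha'$, where $\alpha'\to0$ as $\alpha\to0$. We may assume $\alpha'\ge\alpha$. The difference is a function of
$$\Big(G(x_j),\ \frac{G(x_j^*)-G(x_j)}{|x_j^*-x_j|}\Big),$$
the second entry being omitted if $x_j^*=x_j$.

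The joint covariance of these vectors has bounded norm, by the decay of $\Lambda$ and its derivatives. Their individual covariances are uniformly positive definite for small $\alpha$. Indeed, $G(x)$ is independent of $\partial_wG(x)$, and $\int\langle\xi,w\rangle^2\langle\xi,v\rangle^2|\hat K(\xi)|^2d\xi>0$ for all unit vectors $v,w$.

So A.1 applies with an exponent independent of $\alpha$. Combining it with (4) for the second step, we find that the total change has log-Laplace transform at most $C\alpha'n\lambda^2$ for $|\lambda|\le1$. The change is therefore $O(\sqrt{\alpha'n\ln N})$ outside an event of probability $N^{-5}$.

Sum over the tested segments and let $\alpha\to0$. Then (8) holds for all those with $l\ge N^\theta$, and their scores are at most $(2\tau+o(1))\ln N$.

*Long segments, lower bound.* Let $0<\gamma<2\tau$, and choose $\theta>0$ with $\gamma/\tau<2-2\theta$. Consider the segments from $(1,y)$ to $(N,y')$, where $y$ and $y'$ are multiples of $\lceil N^\theta\rceil$. There are of order $N^{2-2\theta}$ of them. Put $w=N^{1/2-\theta/8}$.

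For such a segment $A$, with $l$ samples, let $x_0=\sqrt{2p(1-p)l\gamma\ln N}$. By Proposition 1(1), $\mathbb P[\bar S_A\ge x]=N^{-\gamma/\tau+o(1)}$ uniformly for $x\in[x_0,x_0+\sqrt N]$. This interval contains of order $N^{\theta/8}$ steps of length $2w$. By the pigeonhole principle, it contains a point $x_A$ with
$$\mathbb P[\bar S_A\ge x_A-2w]\le(1+o(1))\,\mathbb P[\bar S_A\ge x_A],\tag{9}$$
uniformly in $A$.

Let $A'\ne A$ be another segment of the family. Either the two are parallel, with a vertical gap at least $N^\theta$, or their slopes differ by at least $N^{\theta-1}$. So, apart from a run of $O(N^{1-\theta/2})$ consecutive samples, $A$ stays at distance at least $N^{\theta/2}$ from $A'$.

By (4), this run contributes at most $w$ in modulus to $\bar S_A$, except with probability $O(N^{-10})$. By Lemma 5, the indicators on the rest of $A$ are independent of those on $A'$, up to $O(N^{-10})$ in total variation. Therefore
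$$\mathbb P[\bar S_A\ge x_A,\ \bar S_{A'}\ge x_{A'}]\le\mathbb P[\bar S_A\ge x_A-2w]\,\mathbb P[\bar S_{A'}\ge x_{A'}]+O(N^{-10}).$$

Let $W$ count the segments with $\bar S_A\ge x_A$. Then $\mathbb EW\to\infty$, and (9) gives $\mathbb EW^2\le(1+o(1))(\mathbb EW)^2$. So $W>0$ with probability tending to 1, and some score is at least $(\gamma-o(1))\ln N$. ∎

*Remark.* Theorem 2 concerns the probability of a false alarm. By Proposition 1(1), their expected number is at least $N^{4-4/\tau-o(1)}$. It diverges whenever $\tau>1$, even if a typical image contains none.

## 5. Computation of the Thresholds

### 5.1. A Spectral Formula

Let $f(t)=\sum_j\rho_T(j)e^{-ijt}$ and $s_0=\sum_j\rho_V(j)$, and put
$$D_\infty=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\ln(1+p^{-2}f(t))}{\ln(1+p^{-2})}\,dt.$$
By Poisson summation, $s_0$ is a positive multiple of $\sum_n\int\xi^2|\hat K(\pi n,\xi)|^2d\xi$. Hence $s_0>0$.

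**Theorem 3.** *For every blurred noise and every $p\le1/4$,*
$$D_\infty-C_0\sqrt{\frac{\ln(2M)}L}\ \le\ \eta\ \le\ D_\infty+\frac{1+2/s_0}L.$$

*Proof.* By A.4, applied to $1+p^{-2}f$, every segment has $D\ge D_\infty$. Theorem 1 gives the lower bound.

For the upper bound we use $\eta\le J(1)/L$. All samples are aligned if $|T_j|\le a$ and $V_j\ge1$ for $0\le j<l$. These two conditions are independent. By A.5 and $a\ge\pi p$, the first has probability at least $\det(I+p^{-2}\Gamma)^{-1/2}$. By A.4, its contribution to $J(1)$ is at most $D_\infty L+p^2/2$.

For the second condition, take $c>2/s_0$ and $\Xi=c\sum_{j=-m}^{l+m}V_j$. For a fixed large $m$, we have $\mathbb E[\Xi V_j]\ge2$ whenever $0\le j<l$. Also $\operatorname{Var}\Xi\sim c^2s_0l$. The Gaussian shift formula and the symmetry of the cube give
$$\mathbb P[V_j\ge1\text{ for all }j]\ge e^{-\operatorname{Var}(\Xi)/2}\;\mathbb P[\,|V_j|\le1\text{ for all }j].$$
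By A.5 and Hadamard's inequality, the last probability is at least $(1+\pi/2)^{-l/2}$. Let $c\downarrow2/s_0$, and note that $p^2/2+\frac12\ln(1+\pi/2)<1$. ∎

**Corollary 2.** *Fix a radial Schwartz kernel $K\ne0$, and let $\Omega=\sup\{|\xi|:\hat K(\xi)\ne0\}$, possibly infinite. As $p\to0$,*
$$\eta\to\min(1,2\Omega/\pi).$$

*Proof.* By Poisson summation, $f(t)$ is proportional to $\sum_n\xi_n^2\int|\hat K(\xi_n,\xi)|^2d\xi$, where $\xi_n=t/2+\pi n$. Since $\hat K$ is radial, for $0<|t|<\pi$ we have $f(t)>0$ exactly when $|t|<2\Omega$. Apply dominated convergence in Theorem 3. ∎

The critical cutoff is thus $\Omega=\pi/4$, a wavelength of eight pixels. A blur which transmits some shorter wavelength, however weakly, becomes harmless in large images at fine enough precision. If $\Omega<\pi/4$, false alarms persist at every sufficiently fine precision.

### 5.2. Gaussian Blur

Let $K(x)=e^{-|x|^2/2\sigma^2}$. Then
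$$\rho_V(j)=e^{-j^2/\sigma^2},\qquad \rho_T(j)=(1-2j^2/\sigma^2)\,e^{-j^2/\sigma^2}.$$
Define
$$\sigma_{\rm loc}=\frac{8\sqrt2}{3\pi}\sqrt L,\qquad \sigma_{\rm glob}=\frac{\sqrt6}{2\pi pL}.$$

**Corollary 3.** *For each $\alpha\in(0,1)$ there is $p_0>0$ with the following property. Fix $p<p_0$, $\sigma\ge1$, $\varepsilon>0$ and $\theta\in(0,1)$. With probability tending to 1 as $N\to\infty$:*

1. *if $\sigma\le(1-\alpha)\sigma_{\rm loc}$, no segment is $\varepsilon$-meaningful;*
2. *if $(1+\alpha)\sigma_{\rm loc}\le\sigma\le(1-\alpha)\sigma_{\rm glob}$, some segments are $\varepsilon$-meaningful, and all of these have $l<N^\theta$;*
3. *if $\sigma\ge(1+\alpha)\sigma_{\rm glob}$, some $\varepsilon$-meaningful segment crosses the whole image.*

*Proof.* By Theorem 2, we must compare $\eta$ with $1/2$ and $\tau$ with 2. Constants here do not depend on $p$ or $\sigma$, and limits are taken as $p\to0$.

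*The first threshold.* We have $M\le C\sigma$, $s_0\ge1$ and
$$f(t)=\frac{\sqrt\pi\,\sigma^3}2\sum_n(t+2\pi n)^2e^{-\sigma^2(t+2\pi n)^2/4}.$$
For $0<|t|\le\pi$ and any fixed $\nu\in(0,1)$, it follows that
$$\tfrac12t^2e^{-\sigma^2t^2/4}\le f(t)\le C\sigma^3e^{-\sigma^2t^2/4}\le C_\nu|t|^{-3}e^{-(1-\nu)\sigma^2t^2/4}.$$
Both outer bounds decrease with $\sigma$. Put
$$\Psi(x)=\frac1\pi\int_0^\pi\Big(1-\frac{x^2t^2}8\Big)_+dt.$$
For fixed $x$, Theorem 3 gives $\eta\ge\Psi(x)-o(1)$ uniformly for $\sigma\le x\sqrt L$. Since $\nu$ is arbitrary, it also gives $\eta\le\Psi(x)+o(1)$ uniformly for $\sigma\ge x\sqrt L$.

The function $\Psi$ is strictly decreasing, and equals $4\sqrt2/(3\pi x)$ for $x\ge2\sqrt2/\pi$. It takes the value $1/2$ at $x=8\sqrt2/(3\pi)$.

*The second threshold.* Bounding the density of $(T_0,T_j)$ by its value at the origin gives
$$\mathbb P[X_0=X_j=1]\le\frac{4a^2\,\mathbb E[(V_0)_+(V_j)_+]}{2\pi\sqrt{1-\rho_T(j)^2}}\le\frac{a^2}{\pi\sqrt{1-\rho_T(j)^2}}.\tag{10}$$
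For $1\le j\le\sigma$, we have $(1-\rho_T(j)^2)^{-1/2}=\sigma/(\sqrt6\,j)+O(1)$.

For $j>\sigma$, both correlations have modulus at most $1/2$. The bound (10), applied to a pair with both correlations equal to $1/2$, shows that $\sum c_{m,n}^22^{-m-n}\le Cp^2$. By (5), the covariance at lag $j$ is then at most $Cp^2(|\rho_T(j)|+\rho_V(j))$. Summing over all lags,
$$\tau\le1+(1+o(1))\frac{2\pi}{\sqrt6}\,p\sigma(\ln\sigma+C).$$
For small $p$, this is less than 2 when $\sigma\le(1-\alpha)\sigma_{\rm glob}$.

Conversely, let $\sigma\ge\sigma_{\rm glob}$. All covariances are nonnegative by (5), so we may keep only the lags with $\sigma/\sigma_{\rm glob}\le|j|\le\sigma/L$. Uniformly on these lags, $\rho_V(j)\to1$ and $a/\sqrt{1-\rho_T(j)^2}=O(1/L)$. Both inequalities in (10) are therefore asymptotic equalities. Since $\sigma/|j|\ge L$, subtracting $p^2$ does not affect the leading term, and
$$\operatorname{Cov}(X_0,X_j)=(1+o(1))\frac{\pi p^2\sigma}{\sqrt6\,|j|}.$$
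The sum of $1/|j|$ over these lags is $(2+o(1))L$. Hence $\tau\ge1+(1-o(1))\,\sigma/\sigma_{\rm glob}$. ∎

### 5.3. The Experiment on Blurred Noise

Theorem 2 also applies at the usual precision $p=1/16$. For $\sigma=1$, summing the correlations gives $M<1.997$. So $\eta>1/2$, and a large image contains no false alarm with probability close to 1.

In the other direction, keep only the term $(0,1)$ of (5) at nonzero lags. Poisson summation gives $s_0\ge\sigma\sqrt\pi$, so
$$\tau\ge1+\frac{\sin^2(\pi p)}{2\pi p(1-p)}(\sigma\sqrt\pi-1)\ge1+0.103\,(\sigma\sqrt\pi-1)\qquad(\sigma\ge1).$$
This exceeds 2 for $\sigma\ge7$. For $\sigma=16$ it exceeds $3.8$. With probability tending to 1, some segment crossing the image then has $NF\le N^{-3.6}$.

This does not contradict what Desolneux et al. observed on three digital images. It shows that their conclusion does not extend to large unquantized images. Our bounds do not decide the case $\sigma=4$, $p=1/16$.

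## 6. Conclusion

In Gaussian noise with uniform directions, and at fine precision, independence can be replaced by a much weaker requirement: the noise must exceed the precision in almost all dimensions. The determinant of Definition 2 measures how far this holds.

The original detector also has a margin. It pays for $N^4$ tests, while about $N^2$ are really distinct, so it can lose half of its exponent before failing. For a Gaussian blur and small $p$, short segments exhaust this margin at $\sigma_{\rm loc}$, and long ones only at $\sigma_{\rm glob}$.

We have not optimized $C_0$, so Theorem 1 is informative only for small $p$. The critical cases $\eta=1/2$ and $\tau=2$ are not treated, nor are quantization and non-Gaussian noise.

## A. Appendix

**A.1. Gaussian Hölder inequality** (Chen et al., 2015). Let $Y_1,\dots,Y_l$ be centered, jointly Gaussian vectors with $\operatorname{Cov}(Y)\preceq Q\operatorname{diag}(\operatorname{Cov}Y_i)$. For nonnegative measurable functions $f_i$,
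$$\mathbb E\prod f_i(Y_i)\le\prod\big(\mathbb Ef_i(Y_i)^Q\big)^{1/Q}.$$

**A.2. Binomial tail** (Hoeffding, 1963; Zubkov and Serov, 2013). Let $\Phi$ be the standard normal distribution function. For integers $k$ with $pl\le k\le l$,
$$\Phi\big(-\sqrt{2lH(k/l)}\big)\le P(k,l)\le e^{-lH(k/l)}.$$
For integers $k\le pl$, one has $P(k,l)\ge1/2$.

**A.3. Moderate deviations** (Feller, 1971, XVI.7). Let $W_n$ be a sum of $n$ independent copies of a bounded centered variable of variance $v>0$. If $x/\sqrt n\to\infty$ and $x/n\to0$, then $-\ln\mathbb P[W_n\ge x]\sim x^2/(2nv)$.

**A.4. Szegő's formula** (Grenander and Szegő, 1958). Consider a stationary sequence with continuous positive spectral density $g$, and put $\bar g=\frac1{2\pi}\int_{-\pi}^\pi\ln g$. The error of linear prediction from the whole past has variance $e^{\bar g}$. Consequently, the log-determinant of the covariance on a finite set $A$ is at least $|A|\bar g$. On an interval of length $l$, it equals $l\bar g+o(l)$.

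**A.5. Gaussian measure of a cube** (Kanter, 1977; Vaaler, 1979). If $Y\sim\mathcal N(0,\Gamma)$ and $c>0$, then
$$\mathbb P[\max_i|Y_i|\le c]\ge\mathbb E\,e^{-\pi|Y|^2/4c^2}=\det\Big(I+\frac{\pi\Gamma}{2c^2}\Big)^{-1/2}.$$

We recall the argument. The function $\mathbf 1_{[-c,c]}(y)-e^{-\pi y^2/4c^2}$ has integral zero, is nonnegative on $[-c,c]$, and is negative outside. Its integral against an even log-concave function is therefore nonnegative. Replace the indicators one coordinate at a time, using the fact that marginals of even log-concave functions are even and log-concave. A singular $\Gamma$ is handled by approximation.
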